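# Error-Free Coresets Need $nk/\epsilon^2$ Distance Queries in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Song, Wang and Yang used random sketching to build coresets for Euclidean $(k,z)$-clustering in time $\widetilde O(nd+nk)$. They conjectured that the $nk$ term is necessary, and that evaluating the clustering cost needs it even if a distance takes constant time. For coresets with bounded error, the conjecture is known to be false. We show that its constant-time-distance form holds in high dimension for algorithms that never err.

Our model charges one query for the distance between any two points, each a linear combination of the input points plus an arbitrary vector. Let $k\ge2$, $n\ge z^2k/\epsilon^2$ and $d\ge nk/\epsilon^2$. Then every deterministic or zero-error algorithm that outputs an $\epsilon$-coreset of at most $n/200$ points needs $\Omega(nk/\epsilon^2)-n$ queries, even if it may also take arbitrary linear measurements of the Gram matrix. For constant $z$ and $n\ge\mathrm{poly}(k/\epsilon)$, a deterministic algorithm with unrestricted computation needs only $O(nk/\epsilon^2)$ queries. We prove related bounds for center sets and for cost evaluation. The main tool extends greedy graph coloring to linear constraints on a positive semidefinite matrix.

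## 1 Introduction

Large datasets are often compressed before they are clustered. Once the compressed set is small, the compression step dominates the running time, so it is important to know how much work this step requires.

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and fix a constant $z\ge1$. The $(k,z)$-clustering problem asks for a set $C$ of at most $k$ centers that minimizes
$$\mathrm{cost}_z(X,C):=\sum_{i=1}^n\mathrm{dist}(x_i,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. For a weighted point set, each term is multiplied by its weight.

**Definition 1.1 ($\epsilon$-Coreset).** Let $\epsilon\in(0,0.1)$. A finite weighted set $D\subset\mathbb R^d$ is an $\epsilon$-coreset of $X$ if $\mathrm{cost}_z(D,C)\in(1\pm\epsilon)\,\mathrm{cost}_z(X,C)$ whenever $|C|\le k$.

Classical constructions evaluate $\widetilde O(nk)$ distances and take $\widetilde O(ndk)$ time. Deng, Song, Wang and Yang [DSWY22] evaluate these distances in a random sketch, which brings the time to $\widetilde O(nd+nk)$. They conjecture that the term $nk$ cannot be removed. In support, they conjecture that computing $\mathrm{cost}_z(X,C)$ takes $\Omega(nk)$ time even when each distance takes $O(1)$ time.

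Draganov, Saulpic and Schwiegelshohn [DSS24] refuted the first conjecture with an $\widetilde O(nd)$-time algorithm. Both algorithms may return a set that is not a coreset, and [DSS24] point out that it is unclear how to check the output. This leads to the question we study.

*If distances take constant time, how many must be evaluated to produce a set that is certainly a coreset?*

For $k\ge 2$ and large $n$, $d$ and $k/\epsilon^2$, the answer is $\Theta(nk/\epsilon^2)$.

### 1.1 Related Works

Mettu and Plaxton [MP04] prove an $\Omega(nk)$ lower bound for metric $k$-median when a query returns the distance between two input points. Fernández, Woodruff and Yasuda [FWY19] prove that a $(1+\epsilon)$-approximate $k$-means partition requires $\Omega(nk/\epsilon)$ entries of the Gram matrix $XX^\top$. These are the closest earlier lower bounds. Both allow bounded error, but each query sees only one pair of input points. Their hard instances lose their difficulty when points can be combined. For example, if $x$ is one of the orthonormal vectors $c_1,\dots,c_k$, then the single number $\langle x,\sum_j jc_j\rangle$ identifies it.

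Costa and Farokhnejad [CF25] separate deterministic from randomized $k$-median in general metrics. Cohen-Addad, Saulpic and Schwiegelshohn [CSS23] construct Euclidean coresets deterministically. Needell, Swartworth and Woodruff [NSW22] prove lower bounds for testing positive semidefiniteness with vector-matrix-vector queries.

With bounded error, few queries are needed. A Johnson–Lindenstrauss sketch estimates all pairwise distances within a constant factor from $O(n\log n)$ inner products. As in [DSWY22], such estimates suffice for importance sampling, which gives a coreset of size $\mathrm{poly}(k/\epsilon)$ [HV20, BJKW21]. For $z=1$, the cost of a given center set can also be approximated in near-linear time with bounded error [BIJ+23]. Table 1 compares the query bounds.

| Reference | Task | Queries | Error | Bound |
|---|---|---|---|---|
| [MP04] | approximate $k$-median | input pairs | bounded | $\Omega(nk)$ |
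| [FWY19] | $(1+\epsilon)$-approximate $k$-means partition | input pairs | bounded | $\Omega(nk/\epsilon)$ |
| Sketching, as in [DSWY22] | $\epsilon$-coreset | general distances | bounded | $O(n\log n)$ |
| Section 3 | cost or center set, constant factor $\alpha>1$ | general distances | zero | $\Theta(nk)$ |
| Section 4 | $\epsilon$-coreset | general distances | zero | $\Theta(nk/\epsilon^2)$ |

*Table 1. The last two rows assume constant $z$, $k\ge2$, $n\ge\mathrm{poly}(k/\epsilon)$, $d\ge nk/\epsilon^2$, and output size at most a small constant times $n$. They also assume that $k$, respectively $k/\epsilon^2$, exceeds a constant.*

### 1.2 Our Contribution

An algorithm in our model may form any linear combination of the input points, add any vector it chooses, and ask for the distance between two such points. Thus a coordinate, a sketch entry and a distance to a centroid each cost $O(1)$ queries.

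Our first result is the lower bound for coresets.

**Theorem 1.2 (Informal version of Theorem 4.1).** *Let $k\ge2$, $n\ge z^2k/\epsilon^2$ and $d\ge nk/\epsilon^2$. A zero-error algorithm that outputs an $\epsilon$-coreset of at most $n/200$ points needs $\Omega(nk/\epsilon^2)-n$ queries. This remains true if a query may return any linear function of $XX^\top$.*

The coreset need not be a subset of the input. If the algorithm only combines input points and never adds a vector of its own, then $d\ge3n$ suffices (Remark C.3).

Our second result shows that the bound has the right order.

**Theorem 1.3 (Informal version of Theorem 4.2).** *A deterministic algorithm with unrestricted computation finds an $\epsilon$-coreset of size $\mathrm{poly}(k/\epsilon)$ with $O(nk/\epsilon^2)$ queries. For $z>2$, this assumes $n\ge k^3/\epsilon^2$.*

Our third result treats the other two tasks considered in [DSWY22].

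**Theorem 1.4 (Informal version of Theorems 3.1 and 3.2).** *Let $2\le k\le n$ and $d\ge3nk$. A zero-error algorithm needs $\Omega(nk)-n$ queries to approximate $\mathrm{cost}_z(X,C)$ within any constant factor. The same holds for finding a constant-factor center set whose size is at most a small constant times $n$. For $z\in[1,2]$ and $k\ge\widetilde\Omega(\alpha^{2/z})$, approximating the cost within a factor $\alpha$ with zero error takes $nk/\alpha^{2/z}$ queries, up to a factor $O(\log^2(2\alpha))$.*

Consider an algorithm that accesses the data only through distances and inner products, at $\Theta(d)$ time each. In the regime of Table 1, it needs $\Omega(ndk/\epsilon^2)$ time to build a coreset without error. Within this class, the improvement over $ndk$ in [DSWY22] and [DSS24] therefore depends on their being allowed to fail. Our bounds do not limit an algorithm that reads all $nd$ coordinates and then computes freely.

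## 2 Distance Query Model

We define the model in Section 2.1 and state our main tool in Section 2.2.

### 2.1 Formulation of the Model

A *description* is a pair $(a,v)\in\mathbb R^n\times\mathbb R^d$. It names the point $X^\top a+v$. We call $v$ its *explicit vector*.

**Definition 2.1 (Queries).**

- A *distance query* is a description $(a,v)$, and its answer is $\|X^\top a+v\|$. Descriptions can be subtracted, so this gives the distance between any two described points.
- A *quadratic query* is a triple $(A,a,v)$ with $A\in\mathbb R^{n\times n}$ symmetric. Its answer is $\langle A,XX^\top\rangle+a^\top Xv$, and its explicit vector is $v$.

The quadratic query $(aa^\top,2a,v)$ determines the answer to the distance query $(a,v)$. Our lower bounds allow quadratic queries, while our algorithms use only distance queries. By polarization, an inner product of two described points costs two distance queries.

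An algorithm draws a random seed, asks queries adaptively, and receives exact real answers. It may compute any measurable function of the seed and the answers for free. It outputs a point by giving a description. It has *zero error* if, for every input and every seed, any output it produces is correct. Deterministic algorithms are a special case. Its *complexity* is its expected number of queries on a worst-case input.

### 2.2 Coloring under Linear Measurements

Suppose that the input is orthonormal and the algorithm reads $q$ off-diagonal entries of $XX^\top$. These entries form a graph. Greedy coloring with $r$ colors leaves at most $q/r$ monochromatic edges. After setting aside one endpoint of each, we can collapse every color class to a single point without changing any answer.

A general query can involve all $n^2$ entries, so there is no graph to color. The next lemma shows that nearly the same conclusion holds anyway. For $\rho\in(0,1)$, define
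$$\eta(\rho):=\rho\Big(1+\ln\frac1\rho+\frac12\ln^2\frac1\rho\Big).$$

**Lemma 2.2 (Coloring Lemma).** *Let $Y_0\in\mathbb R^{n\times r}$ and $0\preceq R_0\preceq I_n$. For $t\in[q]$, let*
$$f_t(Y,R):=\langle A_t,YY^\top+R\rangle+\langle B_t,Y\rangle,$$
*where $A_t\in\mathbb R^{n\times n}$ is symmetric and $B_t\in\mathbb R^{n\times r}$. Suppose that $\rho\in(0,1)$ and*
$$(n-\operatorname{tr}R_0)+\frac{q+1}{r}\le\rho n .$$
*Then there are $Y\in\mathbb R^{n\times r}$ and $0\preceq R\preceq R_0$ such that*

1. *$f_t(Y,R)=f_t(Y_0,R_0)$ for all $t\in[q]$;*
2. *$a^\top Y=a^\top Y_0$ for all $a\in\ker R_0$;*
3. *$\sum_{i}\max_{j}|Y_{ij}|\ge(1-\eta(\rho))\,n$.*

*Proof.* See Appendix B. ∎

The matrix $Y$ holds the coordinates of the points along $r$ color directions, and $R$ is the Gram matrix of their remaining components. The proof colors one point at a time. It adds a matrix $\pm\Delta$ to $Y$ and subtracts $\Delta\Delta^\top$ from $R$. The quadratic terms cancel, so each query imposes one linear condition on the $nr$ entries of $\Delta$. When $q\ll nr$, these conditions barely obstruct a typical pair of a point and a color. Taking $\Delta=R^{1/2}\xi$ with $\|\xi\|_F\le1$ keeps $R$ positive semidefinite.

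Moving within the kernel of the constraints is a standard idea in discrepancy theory [LM15] and in rank reduction for semidefinite programs [Bar95, Pat98]. Rank reduction gives a solution of rank $O(\sqrt q)$, with no control on where the points lie. Lemma 2.2 places most points near only $O(1+q/n)$ lines.

## 3 Center Set Construction and Cost Evaluation

Following [DSWY22], a set $V$ of any size is a *$(k,\alpha)$-center set* if $\mathrm{cost}_z(X,V)\le\alpha\,\mathrm{cost}_z(X,C)$ whenever $|C|\le k$. In *$\alpha$-approximate cost evaluation*, the algorithm is given the coordinates of a set $C$ with $|C|\le k$. It must output a number between $\mathrm{cost}_z(X,C)$ and $\alpha\,\mathrm{cost}_z(X,C)$.

An orthonormal input has cost $\Omega(n)$ for every small center set. Lemma 2.2 with $\lfloor k/2\rfloor$ colors gives an input that has the same answers and a much smaller cost.

**Theorem 3.1 (Lower Bound).** *For every $z\ge1$ there is $c_z>0$ with the following property. Let $\alpha\ge1$, $2\le k\le n$ and $d\ge3nk$. Put*
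$$\beta:=\alpha^{\max\{1,2/z\}},\qquad \rho:=\frac{c_z}{\beta\ln^2(2\beta)} .$$
*A zero-error algorithm with quadratic queries has complexity at least $\rho nk/48-n$ for each of these tasks:*

1. *$\alpha$-approximate cost evaluation;*
2. *finding a $(k,\alpha)$-center set of at most $\rho n/2$ points.*

*Proof.* See Appendix C.4. ∎

For cost evaluation, the data structure of [DSWY22] with a suitable fixed matrix nearly attains this bound when $z\le2$.

**Theorem 3.2 (Upper Bound).** *For $k\ge2$, a deterministic algorithm solves $\alpha$-approximate cost evaluation with $O(n\log k+nk/\alpha^{2/z})$ distance queries.*

*Proof.* See Appendix D.1. ∎

For constant $\alpha>1$, a $(k,\alpha)$-center set of size $k$ can be found deterministically with $O(nk)$ distance queries (Lemma D.3).

## 4 Coreset Generation

A coreset is sensitive to weaker structure than a center set is. If the points gather around about $k/\epsilon^2$ orthogonal directions, then $k$ unit centers can have correlation about $\epsilon$ with most of them. This changes the cost by a factor $1-\Omega(\epsilon)$. The same geometry underlies the lower bound on coreset size in [CLSS22]. It lets us apply Lemma 2.2 with $\Theta(k/\epsilon^2)$ colors.

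**Theorem 4.1 (Lower Bound).** *Let $z\ge1$, $k\ge2$, $\epsilon\in(0,0.1)$, $n\ge z^2k/\epsilon^2$ and $d\ge nk/\epsilon^2$. A zero-error algorithm with quadratic queries that outputs an $\epsilon$-coreset of at most $n/200$ points has complexity at least*
$$10^{-6}\,nk/\epsilon^2-n .$$

*Proof.* See Appendix C.3. ∎

Let $N(k,z,\epsilon)$ be the least number such that every finite weighted set, in every Euclidean space, has an $\epsilon$-coreset made of at most that many of its own points. Importance sampling gives $N(k,z,\epsilon)\le\mathrm{poly}(k/\epsilon)$ [HV20, BJKW21].

**Theorem 4.2 (Upper Bound).** *For all $n$, $d$, $k$ and $\epsilon\in(0,0.1)$, a deterministic algorithm outputs an $\epsilon$-coreset of at most $N(k,z,\epsilon/4)$ points. It uses $O(nk/\epsilon^2)$ distance queries if $z\in[1,2]$, and $O(nk/\epsilon^2+k^4/\epsilon^4)$ distance queries if $z>2$.*

*Proof.* See Appendices D.3 and D.4. ∎

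The algorithm first reduces the dimension of the span of the data. It reduces the number of points only after its last query. For this reason, the query bound does not involve the optimal coreset size, which can be much larger than $k/\epsilon^2$ [HLW24].

## 5 Conclusion

For $k\ge2$ and large $n$, $d$ and $k/\epsilon^2$, an error-free coreset takes $\Theta(nk/\epsilon^2)$ distance queries, while $O(n\log n)$ suffice with bounded error. Our results have two limitations. The lower bounds need $d$ to exceed $n$, and we do not know whether the complexity is $\Theta(n\min\{d,k/\epsilon^2\})$ in smaller dimension. Also, the algorithm of Theorem 4.2 is efficient only in its number of queries.

# Appendix

**Roadmap.** Appendix A fixes notation. Appendix B proves the Coloring Lemma. Appendix C derives the lower bounds from it. Appendix D gives the algorithms.

## A Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The vectors $e_i$ form the standard basis. The orthogonal projection onto a subspace $H$ is $P_H$. Constants in $O(\cdot)$ may depend on $z$.

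**Fact A.1.** *Let $c_1,\dots,c_m$ be orthonormal, let $C=\{\pm c_1,\dots,\pm c_m\}$, and let $x$ be a unit vector. Put $t(x):=\max_j|\langle x,c_j\rangle|\in[0,1]$. Then*
$$\mathrm{dist}(x,C)^z=2^{z/2}(1-t(x))^{z/2}.$$
*Moreover, $1-zt\le(1-t)^{z/2}\le1-t/2$ for all $t\in[0,1]$ and $z\ge1$.*

*Proof.* The identity follows from $\|x-c\|^2=2-2\langle x,c\rangle$. For the inequalities, we have $1-zt\le(1-t)^z\le(1-t)^{z/2}\le(1-t)^{1/2}\le1-t/2$. ∎

## B Proof of the Coloring Lemma

Put $\sigma:=n-\operatorname{tr}R_0$ and $\kappa:=(q+1)/r$, so that $\sigma+\kappa\le\rho n$. We run a random process for $n$ steps. Its state consists of:

- matrices $Y$ and $R$, initially $Y_0$ and $R_0$;
- the set $S$ of uncolored rows, initially $[n]$;
- a matrix $M\in\mathbb R^{n\times r}$, initially zero, which has one entry $\pm1$ in each colored row and zeros elsewhere.

### B.1 One Step

Given the current state, define
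$$L:=\Big\{\xi\in\mathbb R^{n\times r}:\ \langle M,R^{1/2}\xi\rangle=0\ \text{ and }\ \langle 2A_tY+B_t,R^{1/2}\xi\rangle=0\ \text{ for all }t\in[q]\Big\}.$$
This subspace has codimension at most $q+1$. For $i\in[n]$ and $j\in[r]$, put
$$w_{ij}:=R^{1/2}e_ie_j^\top,\qquad \gamma_{ij}:=\|P_Lw_{ij}\|_F,\qquad \ell_{ij}:=\|P_{L^\perp}w_{ij}\|_F^2 .$$
Then $\gamma_{ij}^2+\ell_{ij}=R_{ii}$.

Choose $(i,j)$ uniformly from $S\times[r]$. Let $\xi:=P_Lw_{ij}/\gamma_{ij}$, or $\xi:=0$ if $\gamma_{ij}=0$. Let $\Delta:=R^{1/2}\xi$, and choose $\tau\in\{\pm1\}$ with $\tau Y_{ij}\ge0$. Update
$$Y\leftarrow Y+\tau\Delta,\qquad R\leftarrow R-\Delta\Delta^\top,\qquad M\leftarrow M+\tau e_ie_j^\top,\qquad S\leftarrow S\setminus\{i\}.$$

### B.2 Invariants

In this subsection, all matrices refer to the state before the update.

Since $\|\xi\|\le\|\xi\|_F\le1$, we have
$$R-\Delta\Delta^\top=R^{1/2}(I-\xi\xi^\top)R^{1/2}\succeq0 .$$
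Hence $0\preceq R\preceq R_0\preceq I$ throughout the process. It follows that
$$\|\Delta\|_F\le1,\qquad \Delta_{ij}=\langle w_{ij},\xi\rangle=\gamma_{ij}\in[0,1].\tag{1}$$

The change in $f_t$ is
$$\big\langle A_t,\ \tau Y\Delta^\top+\tau\Delta Y^\top+\Delta\Delta^\top-\Delta\Delta^\top\big\rangle+\tau\langle B_t,\Delta\rangle=\tau\langle2A_tY+B_t,\Delta\rangle=0,$$
where the first step uses the symmetry of $A_t$, and the second uses $\xi\in L$. This proves Part 1.

If $a\in\ker R_0$, then $a^\top Ra=0$. So $R^{1/2}a=0$ and $a^\top\Delta=0$. This proves Part 2.

Finally, the change in $\langle M,Y\rangle$ is
$$\tau\langle M,\Delta\rangle+\tau Y_{ij}+\Delta_{ij}\ge\gamma_{ij},\tag{2}$$
by $\xi\in L$, the choice of $\tau$, and Eq. (1).

### B.3 Bounding the Total Loss

Index each step by the number $m=|S|$ of uncolored rows before it. Write $\gamma_m$ and $\ell_m$ for the values of $\gamma_{ij}$ and $\ell_{ij}$ at the chosen pair.

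Fix a state, and let $\{N_b\}$ be an orthonormal basis of $L^\perp$. Then
$$\sum_{i\in[n],\,j\in[r]}\ell_{ij}=\sum_b\sum_{i,j}(R^{1/2}N_b)_{ij}^2=\sum_b\|R^{1/2}N_b\|_F^2\le q+1,$$
where the last step uses $R\preceq I$ and $\dim L^\perp\le q+1$. The pair is chosen among $mr$ candidates, so
$$\mathbb E[\ell_m]\le\kappa/m.\tag{3}$$

Let $\Phi_m:=\sum_{i'\in S}(1-R_{i'i'})$, evaluated when $|S|=m$. Then $\Phi_n=\sigma$. If the next step chooses $(i,j)$, then
$$\begin{aligned}\Phi_{m-1}&=\Phi_m-(1-R_{ii})+\sum_{i'\in S\setminus\{i\}}(\Delta\Delta^\top)_{i'i'}\\&\le\Phi_m-(1-R_{ii})+(1-\gamma_m^2)\\&=\Phi_m+\ell_m,\end{aligned}$$
where the second step follows from Eq. (1), and the last from $\gamma_m^2+\ell_m=R_{ii}$. With Eq. (3), this gives
$$\mathbb E[\Phi_m]\le\sigma+\kappa\sum_{m'=m+1}^n\frac1{m'}\le\sigma+\kappa\ln(n/m).$$
Therefore
$$\begin{aligned}\mathbb E[1-\gamma_m]&\le\mathbb E[1-\gamma_m^2]\\&=\mathbb E[(1-R_{ii})+\ell_m]\\&\le\frac{\mathbb E[\Phi_m]+\kappa}{m}\\&\le\frac{\rho n\,(1+\ln(n/m))}{m},\end{aligned}$$
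where the first step uses $\gamma_m\in[0,1]$, the third uses the uniform choice of $i\in S$ and Eq. (3), and the last uses $\sigma+\kappa\le\rho n$.

The left side is also at most $1$. So it is at most $\psi(m/n)$, where
$$\psi(y):=\min\Big\{1,\ \frac{\rho(1+\ln(1/y))}{y}\Big\}.$$
Since $\psi$ is nonincreasing on $(0,1]$,
$$\sum_{m=1}^n\mathbb E[1-\gamma_m]\le n\int_0^1\psi(y)\,\mathrm dy\le n\Big(\rho+\rho\int_\rho^1\frac{1+\ln(1/y)}y\,\mathrm dy\Big)=\eta(\rho)\,n .$$

Thus some outcome of the process has $\sum_m\gamma_m\ge(1-\eta(\rho))n$. By Eq. (2), its final state satisfies
$$\sum_i\max_j|Y_{ij}|\ge\langle M,Y\rangle\ge\sum_m\gamma_m\ge(1-\eta(\rho))\,n .$$
This proves Part 3. ∎

## C Lower Bounds

In Section C.1 we turn the Coloring Lemma into a second input with the same answers. In Section C.2 we find a run to which this construction applies. Sections C.3 and C.4 prove the two lower bound theorems.

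### C.1 An Indistinguishable Clustered Input

**Lemma C.1.** *Let $X\in\mathbb R^{n\times d}$ have orthonormal rows, and fix $q$ quadratic queries. Let $H\subseteq\mathbb R^d$ be a subspace with $\dim H\le d-n$ that contains their explicit vectors and orthonormal vectors $u_1,\dots,u_r$. Suppose that $\rho\in(0,1)$ and*
$$\|XP_H\|_F^2+\frac{q+n+1}r\le\rho n.\tag{4}$$
*Then there is $X'\in\mathbb R^{n\times d}$ with unit rows $x_i'$ such that*

- *(a) each of the $q$ queries has the same answer on $X'$ as on $X$;*
- *(b) $X'^\top a=X^\top a$ whenever $X^\top a\in H$;*
- *(c) $X'y=Xy$ for every $y\in H$ orthogonal to $u_1,\dots,u_r$;*
- *(d) $\sum_i\max_j|\langle x_i',u_j\rangle|\ge(1-\eta(\rho))n$.*

*Proof.* Let $W\in\mathbb R^{d\times r}$ have columns $u_j$, and let $Q:=P_H-WW^\top$. Given $Y\in\mathbb R^{n\times r}$ and $R\succeq0$, choose $Z\in\mathbb R^{n\times d}$ with rows in $H^\perp$ and $ZZ^\top=R$. This is possible because $\dim H^\perp\ge n$. Put
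$$X':=XQ+YW^\top+Z .$$
The input $X$ itself has this form, with $Y_0:=XW$ and $R_0:=X(I-P_H)X^\top$. Since $XX^\top=I$, we have $0\preceq R_0\preceq I$ and $n-\operatorname{tr}R_0=\|XP_H\|_F^2$.

The three summands of $X'$ have rows in mutually orthogonal subspaces. Hence, for $v\in H$,
$$X'X'^\top=XQX^\top+YY^\top+R,\qquad a^\top X'v=a^\top XQv+\langle av^\top W,Y\rangle .$$
So each answer is a constant plus a function of the form $f_t(Y,R)$. The same is true of the $n$ squared row norms. By Eq. (4), Lemma 2.2 applies to these $q+n$ functions. We take $X'$ from the resulting pair $(Y,R)$.

Part 1 of Lemma 2.2 gives (a) and the unit norms. Part 3 gives (d), because $X'W=Y$. Property (c) follows from the formula for $X'$.

For (b), suppose that $X^\top a\in H$. Then $R_0a=0$. Part 2 gives $Y^\top a=Y_0^\top a$, and $R\preceq R_0$ gives $Z^\top a=0$. Therefore $X'^\top a=(Q+WW^\top)X^\top a=X^\top a$. ∎

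### C.2 A Run that Sees Little of the Input

We use a random rotation to make the explicit vectors nearly orthogonal to the data. This device is standard in lower bounds for optimization, as in [WS16].

**Lemma C.2.** *Let $\rho\in(0,1)$, $1\le r\le n$ and $d\ge5nr$. Fix a subspace $E_0\subseteq\mathbb R^d$ of dimension at most $r$. Suppose that an algorithm outputs at most $\rho n/2$ points and has complexity less than $\rho nr/16-n$. Then there are a seed, an input $X$ with orthonormal rows, and a subspace $H_0\supseteq E_0$ of dimension at most $nr$, such that:*

- *the run halts, after some number $q$ of queries;*
- *$H_0$ contains the output points and all explicit vectors used in the queries and the output;*
- *Eq. (4) holds with $H=H_0$.*

*Proof.* Draw $X$ uniformly from the matrices with orthonormal rows, independently of the seed. Abort the run if it attempts more than $\rho nr/4-4n$ queries. By Markov's inequality, this happens with probability at most $1/4$.

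Fix the seed. List a basis of $E_0$, followed by the explicit vectors in the order in which the run uses them. The list has at most $T:=\lfloor\rho nr/4\rfloor$ entries. Apply Gram–Schmidt, discard zero vectors, and pad by a fixed rule to obtain orthonormal vectors $b_1,\dots,b_T$. Let $E$ be their span.

On our inputs, the answer to $(A,a,v)$ is $\operatorname{tr}A+a^\top Xv$. So $b_t$ is a function of $Xb_1,\dots,Xb_{t-1}$. By induction on $t$, conditioned on these vectors, the law of $X$ is invariant under the orthogonal maps of $\mathbb R^d$ that fix $b_1,\dots,b_{t-1}$. Averaging over an orthonormal basis of their orthogonal complement gives $\mathbb E\|Xb_t\|^2\le n/(d-t+1)$. Hence
$$\mathbb E\|XP_E\|_F^2\le\frac{nT}{d-T}\le\frac{\rho n}{16},$$
where the last step uses $d-T\ge4nr$.

By Markov's inequality, $\|XP_E\|_F^2\le\rho n/4$ with probability at least $3/4$. Choose a seed and an input for which this holds and the run is not aborted.

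Let $H_0$ be the span of $E$ and the output points. Then $\dim H_0\le T+n/2\le nr$. Since $\|X\|=1$, each added dimension increases the squared Frobenius norm by at most $1$. So $\|XP_{H_0}\|_F^2\le3\rho n/4$. Finally, $q\le\rho nr/4-4n$ gives $(q+n+1)/r\le\rho n/4$. ∎

We combine the two lemmas in one of two ways.

- **Given directions.** The vectors $u_1,\dots,u_r$ are fixed in advance. We let $E_0$ be their span and take $H:=H_0$.
- **Fresh directions.** We take $E_0=\{0\}$. After the run, we choose orthonormal $u_1,\dots,u_r$ orthogonal to $H_0$ and to the rows of $X$. This is possible since $nr+n+r\le d$. We take $H:=H_0+\operatorname{span}\{u_1,\dots,u_r\}$, so that $XP_H=XP_{H_0}$.

In both cases, $\dim H\le d-n$ and Eq. (4) holds. Let $X'$ be given by Lemma C.1, and run the algorithm on $X'$ with the same seed. By (a), it asks the same queries and returns the same descriptions and numbers. Each output description $(a,v)$ has $v\in H$ and $X^\top a+v\in H$. By (b), it names the same point on both inputs. **Thus the algorithm has exactly the same output on $X$ and on $X'$.**

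### C.3 Proof of Theorem 4.1

Put $\rho:=0.01$, so that $\eta(\rho)<0.17$. Let
$$k':=\lfloor k/2\rfloor,\qquad g:=\Big\lfloor\frac1{100\epsilon^2}\Big\rfloor\ge1,\qquad r:=k'g .$$
Then $k/(600\epsilon^2)\le r\le k/(200\epsilon^2)$. In particular, $r\le n$, $d\ge5nr$ and $\rho nr/16\ge10^{-6}nk/\epsilon^2$.

Suppose that an algorithm violates the theorem. Section C.2 with fresh directions gives inputs $X$ and $X'$ on which it outputs the same weighted set $D$. By zero error, $D$ is an $\epsilon$-coreset of both. We find a center set on which their costs are too far apart.

Split $[r]$ into groups $J_1,\dots,J_{k'}$ of size $g$. For signs $\tau\in\{\pm1\}^r$, put
$$c_l:=\frac1{\sqrt g}\sum_{j\in J_l}\tau_ju_j,\qquad C:=\{\pm c_1,\dots,\pm c_{k'}\}.$$
The vectors $c_l$ are orthonormal. Let $t(x):=\max_l|\langle x,c_l\rangle|$.

For uniformly random signs and $j\in J_l$,
$$\mathbb E|\langle x,c_l\rangle|\ge\big|\mathbb E[\tau_j\langle x,c_l\rangle]\big|=|\langle x,u_j\rangle|/\sqrt g .$$
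So $\mathbb E[t(x)]\ge\max_j|\langle x,u_j\rangle|/\sqrt g$. By (d), we can fix the signs so that
$$\sum_it(x_i')\ge0.83\,n/\sqrt g\ge8\epsilon n .$$
On the other hand,
$$\sum_it(x_i)\le\Big(n\sum_l\|Xc_l\|^2\Big)^{1/2}\le\sqrt{nk}\le\epsilon n/z,$$
where the first step is Cauchy–Schwarz, the second uses $\|X\|=1$, and the last uses $n\ge z^2k/\epsilon^2$.

Fact A.1 now gives
$$\mathrm{cost}_z(X,C)\ge2^{z/2}(1-\epsilon)n,\qquad \mathrm{cost}_z(X',C)\le2^{z/2}(1-4\epsilon)n .$$
Comparing both with $\mathrm{cost}_z(D,C)$ yields
$$1-2\epsilon\le(1-\epsilon)^2\le(1+\epsilon)(1-4\epsilon)\le1-3\epsilon,$$
which is a contradiction. ∎

**Remark C.3.** If all explicit vectors are zero, as in kernel clustering, then Theorem 4.1 holds for every $d\ge3n$. In Lemma C.2, take any $X$ with orthonormal rows and any seed on which the run is not aborted. Let $H_0$ be the span of the output points. It lies in the row space of $X$ and has dimension at most $\rho n/2$, so Eq. (4) holds. Fresh directions exist since $n+r\le d$, and $\dim H\le2n\le d-n$.

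### C.4 Proof of Theorem 3.1

Let $r:=\lfloor k/2\rfloor\ge k/3$. Then $r\le n$, $d\ge5nr$ and $\rho nr/16\ge\rho nk/48$.

Let $\theta:=\min\{1,z/2\}$, so that $\beta^\theta=\alpha$. Since $\ln(1/\rho)\le\ln(1/c_z)+3\ln(2\beta)$, we have $\eta(\rho)=O(c_z\ln^2(1/c_z))/\beta$. Choose $c_z$ so small that, for every $\alpha\ge1$,
$$\rho\le1/4\qquad\text{and}\qquad\alpha\,\eta(\rho)^\theta<2^{-z-1}.$$

Suppose that an algorithm violates the theorem. Apply Section C.2, with given directions for Task 1 and fresh directions for Task 2. Put $C:=\{\pm u_1,\dots,\pm u_r\}$. In Task 1, this is the center set handed to the algorithm.

By Eq. (4), $\|XP_{H_0}\|_F^2\le n/4$. So at least $n/2$ rows of $X$ have distance at least $1/\sqrt2$ from $H_0$. Thus every set $V\subset H_0$ has $\mathrm{cost}_z(X,V)\ge2^{-z/2-1}n$.

For $X'$, we have
$$\mathrm{cost}_z(X',C)\le2^{z/2}\sum_i\big(1-\max_j|\langle x_i',u_j\rangle|\big)^\theta\le2^{z/2}\,\eta(\rho)^\theta\,n,$$
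where the first step uses Fact A.1 and $\theta\le z/2$, and the second uses (d) and concavity. By the choice of $c_z$,
$$\mathrm{cost}_z(X,V)>\alpha\,\mathrm{cost}_z(X',C)\qquad\text{for every }V\subset H_0.\tag{5}$$

*Task 1.* The algorithm returns the same number on both inputs. This number is at least $\mathrm{cost}_z(X,C)$ and at most $\alpha\,\mathrm{cost}_z(X',C)$. Since $C\subset E_0\subseteq H_0$, this contradicts Eq. (5).

*Task 2.* The algorithm returns the same set $V\subset H_0$ on both inputs. The fresh directions are orthogonal to $H_0$, so (c) gives $\langle x_i',y\rangle=\langle x_i,y\rangle$ for all $y\in V$. All rows have unit norm, so $\mathrm{cost}_z(X',V)=\mathrm{cost}_z(X,V)$. By Eq. (5), $V$ is not a $(k,\alpha)$-center set of $X'$. ∎

## D Algorithms

Section D.1 treats cost evaluation. Section D.2 proves a dimension reduction lemma, and Sections D.3 and D.4 use it to prove Theorem 4.2.

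### D.1 Proof of Theorem 3.2

The span of $C$ has dimension at most $k$. There is an absolute constant $K\ge1$ such that, whenever $K\log k\le m\le k$, some linear map $\Pi:\mathbb R^d\to\mathbb R^m$ satisfies
$$\|\Pi\|\le K\sqrt{k/m},\qquad\|\Pi(c-c')\|\ge\|c-c'\|/2\quad\text{for all }c,c'\in C .$$
To see this, project onto the span of $C$ and apply a matrix with independent $\mathcal N(0,1/m)$ entries. The standard bound on the norm of a Gaussian matrix and the Johnson–Lindenstrauss lemma give both properties with positive probability. The algorithm knows $C$, so it fixes such a map without any query.

For each input point $x$, learn $\Pi x$ with $O(m)$ queries. Let $\hat c\in C$ minimize $\|\Pi x-\Pi c\|$, and query $\|x-\hat c\|$. If $c^*$ is the center nearest to $x$, then
$$\|\hat c-c^*\|\le2\|\Pi(\hat c-c^*)\|\le4\|\Pi(x-c^*)\|\le4K\sqrt{k/m}\,\|x-c^*\|,$$
where the second step uses the triangle inequality and the choice of $\hat c$. Hence
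$$\mathrm{dist}(x,C)\le\|x-\hat c\|\le5K\sqrt{k/m}\;\mathrm{dist}(x,C).$$

Take $m:=\lceil\max\{K\log k,\,25K^2k/\alpha^{2/z}\}\rceil$ and output the sum of the values $\|x-\hat c\|^z$. If this $m$ exceeds $k$, query all $nk$ distances instead. In both cases there are $O(nm)$ queries. ∎

### D.2 Spreading the Residuals

Following [FSS13, SW18], we keep the projection of each point onto a subspace and only the length of its residual. To obtain an ordinary point set in $\mathbb R^d$, we spread the residual over fixed directions.

Let $o\in\mathbb R^d$, let $F$ be a subspace, and let $\nu_1,\dots,\nu_m\in F^\perp$ be orthonormal. Write $x=o+p_x+h_x$ with $p_x\in F$ and $h_x\in F^\perp$. To *spread* $x$ is to replace it by the $m$ points
$$x^t:=o+p_x+\|h_x\|\nu_t,\qquad t\in[m],$$
each with a $1/m$ share of its weight. Below, a zero vector divided by zero is read as zero.

**Lemma D.1.** *Let $x$ range over a finite set. Suppose that numbers $s_x\ge\|h_x\|$ and $\mu_x\ge0$ satisfy*
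$$\sum_x\mu_x\langle h_x/s_x,u\rangle^2\le\frac1m\sum_x\mu_x\qquad\text{for all unit }u\in F^\perp.\tag{6}$$
*Then for every $C$ with $|C|\le k$, there are numbers $b_{x,t}\in[0,4]$ such that*
$$|\mathrm{dist}(x,C)-\mathrm{dist}(x^t,C)|\le s_xb_{x,t},\qquad\frac1m\sum_{x,t}\mu_xb_{x,t}^2\le\frac{16k}m\sum_x\mu_x .$$

*Proof.* For $c\in C$, let $v_c:=P_{F^\perp}(c-o)$. These vectors span a subspace $\Gamma\subseteq F^\perp$ of dimension at most $k$. For $p\in F$ and $h\in F^\perp$, put $\phi:=(\|o+p-c\|^2+\|h\|^2)^{1/2}$. Then
$$\|o+p+h-c\|^2=\phi^2-2\langle h,v_c\rangle\qquad\text{and}\qquad\|v_c\|\le\phi .$$
It follows that $\big|\,\|o+p+h-c\|-\phi\,\big|\le2\|P_\Gamma h\|$.

The value of $\phi$ is the same for $x$ and for $x^t$. So the first claim holds with
$$b_{x,t}:=2\|P_\Gamma h_x/s_x\|+2\|P_\Gamma\nu_t\| .$$
For the second claim, use $b_{x,t}^2\le8\|P_\Gamma h_x/s_x\|^2+8\|P_\Gamma\nu_t\|^2$. Summing Eq. (6) over an orthonormal basis of $\Gamma$ bounds the contribution of the first term by $(8k/m)\sum_x\mu_x$. The inequality $\sum_t\|P_\Gamma\nu_t\|^2\le k$ gives the same bound for the second term. ∎

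**Lemma D.2.** *Let $m\ge k$ and $\bar z:=\max\{2,z\}$. For every finite weighted set $U$, there is a finite weighted set $U'\subset\operatorname{span}U$ that spans at most $3m$ dimensions and satisfies*
$$\mathrm{cost}_z(U',C)^{1/z}\in\big(1\pm4(k/m)^{1/\bar z}\big)\,\mathrm{cost}_z(U,C)^{1/z}\qquad\text{whenever }|C|\le k .$$
*The points of $U'$ can be computed, as linear combinations of $U$, from the weights and the Gram matrix of $U$.*

*Proof.* If $U$ spans at most $3m$ dimensions, take $U'=U$. Otherwise, let $C^*\subset\operatorname{span}U$ be an optimal set of $k$ centers. Let $y_x$ be $x$ minus its nearest center in $C^*$. Put $s_x:=\|y_x\|$ and $\mu_x:=w_xs_x^z$, where $w_x$ is the weight of $x$.

Work inside $\operatorname{span}U$. Let $F$ be spanned by $C^*$ and the top $m$ eigenvectors of $\sum_x\mu_x(y_x/s_x)(y_x/s_x)^\top$. Every other eigenvalue is at most $\sum_x\mu_x/m$. With $o=0$ we have $h_x=P_{F^\perp}y_x$, so $\|h_x\|\le s_x$ and Eq. (6) holds. Since $\dim F\le2m$, we can choose $\nu_1,\dots,\nu_m$ in $F^\perp\cap\operatorname{span}U$. Let $U'$ be the result of spreading every point.

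By Minkowski's inequality and Lemma D.1,
$$\big|\mathrm{cost}_z(U',C)^{1/z}-\mathrm{cost}_z(U,C)^{1/z}\big|\le\Big(\frac1m\sum_{x,t}\mu_xb_{x,t}^z\Big)^{1/z}.$$
Draw $(x,t)$ with probability proportional to $\mu_x$. The variable $b_{x,t}/4$ lies in $[0,1]$ and has second moment at most $k/m$. So its $L_{\bar z}$ norm, and hence its $L_z$ norm, is at most $(k/m)^{1/\bar z}$. The bound follows from $\sum_x\mu_x=\mathrm{cost}_z(U,C^*)\le\mathrm{cost}_z(U,C)$.

The construction takes place in $\operatorname{span}U$, whose geometry is determined by the Gram matrix. ∎

### D.3 Merging Blocks

We use the merge-and-reduce scheme [HM04], with the dimension in place of the number of points. Suppose that a set is known as linear combinations of $b$ described vectors. Then $O(b^2)$ queries reveal its whole Gram matrix, however many points it has.

**Lemma D.3.** *With $O(nk/\epsilon^{\bar z})$ distance queries, a deterministic algorithm finds descriptions of an $(\epsilon/4)$-coreset of unrestricted size, together with its Gram matrix. In particular, for constant $\alpha>1$, it finds a $(k,\alpha)$-center set of size $k$ with $O(nk)$ queries.*

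*Proof.* Let $m_0:=\lceil k(K/\epsilon)^{\bar z}\rceil$ for a large constant $K=K(z)$, and let $m_l:=\lceil(4/3)^lm_0\rceil$. If $n\le m_0$, query the whole Gram matrix. Otherwise, split the input into $B\le2n/m_0$ blocks of at most $m_0$ points.

At level $l=1,2,\dots$, pair up the current sets, and pass any unpaired set on unchanged. Each current set is known as linear combinations of at most $3m_{l-1}$ described vectors. For each pair, reveal the Gram matrix of the union with $O(m_l^2)$ queries, and apply Lemma D.2 with $m=m_l$. Stop when one set remains. Its Gram matrix is known from the last merge.

Level $l$ has at most $B/2^{l-1}$ merges. So the total number of queries is
$$O\Big(\sum_{l\ge1}B\,2^{-l}(16/9)^lm_0^2\Big)=O(nm_0).$$

For every $C$, level $l$ multiplies the total cost by a factor between $(1-\delta_l)^z$ and $(1+\delta_l)^z$, where
$$\delta_l:=4(k/m_l)^{1/\bar z}\le(4\epsilon/K)(3/4)^{l/\bar z}.$$
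These numbers sum to $O(\epsilon/K)$. For large $K$, the final set is therefore an $(\epsilon/4)$-coreset.

For the last claim, take $\epsilon$ to be a small constant. The final set has an optimal center set in its span. We can compute descriptions of these centers from the Gram matrix. ∎

A Gram matrix determines a point set up to an orthogonal map of $\mathbb R^d$, and such maps preserve the coreset property. So, with no further query, we can select from the set of Lemma D.3 an $(\epsilon/4)$-coreset of at most $N(k,z,\epsilon/4)$ points. The result is an $\epsilon$-coreset of $X$. This proves Theorem 4.2 for $z\in[1,2]$.

### D.4 The Case $z>2$

Let $m:=\lceil Kk/\epsilon^2\rceil$ for a large constant $K=K(z)$. By the preceding paragraph, it suffices to find an $(\epsilon/4)$-coreset together with its Gram matrix. If $d<2m$, read the whole input with $O(nm)$ queries. From now on, assume $d\ge2m$.

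**Clusters.** Use Lemma D.3 to find a $(k,2)$-center set $C^*$ of size $k$. With $nk$ further queries, assign every point to its nearest center.

Consider a nonempty cluster $U$ with center $o$. Put $s_x:=\|x-o\|$, and define $\bar s$ by $|U|\bar s^z=\sum_{x\in U}s_x^z$. If $\bar s=0$, replace $U$ by $o$ with weight $|U|$. Otherwise, put
$$\mu_x:=s_x^z+\bar s^z,\qquad y_x:=\sqrt{\mu_x}\,(x-o)/s_x .$$

**Subspaces.** We run Frequent Directions [Lib13] on the vectors $y_x$. Keep a list of at most $m$ described vectors, initially empty, and repeat the following until all $y_x$ have been used.

1. Append up to $m$ new vectors $y_x$, and reveal the Gram matrix of the list.
2. Let $G:=\sum_b bb^\top$, summed over the list, and let $\lambda$ be its $(m+1)$-th largest eigenvalue.
3. Replace the list by at most $m$ vectors in its span whose outer products sum to the positive part of $G-\lambda I$.

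Step 3 lowers $G$ by a matrix between $0$ and $\lambda I$, and lowers its trace by at least $m\lambda$. So the values $\lambda$ sum to at most $\sum_x\|y_x\|^2/m\le\sum_x\mu_x/m$.

Let $F$ be the span of the final list. Then $\sum_x\langle y_x,u\rangle^2\le\sum_x\mu_x/m$ for every unit $u\in F^\perp$, which is Eq. (6). Over all clusters, this stage uses $O(nm+km^2)$ queries.

**Spreading.** Reveal the joint Gram matrix of $C^*$, all final lists, and $e_1,\dots,e_{2m}\in\mathbb R^d$. This takes $O(k^2m^2)$ queries. For each cluster, choose orthonormal $\nu_1,\dots,\nu_m$ in $F^\perp\cap\operatorname{span}\{e_1,\dots,e_{2m}\}$, which has dimension at least $m$.

For each point $x$, the inner products of $x-o$ with the list of its cluster determine $p_x$ and $\|h_x\|$. These take $O(nm)$ queries in total. Spread every point. The Gram matrix of the resulting set is now known.

**Error.** Fix $C$ and a cluster $U$ with $\bar s>0$, and let $\delta:=\mathrm{dist}(o,C)$. Both $x$ and $x^t$ have distance $s_x$ from $o$, so both have distance at most $s_x+\delta$ from $C$. Therefore
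$$\begin{aligned}|\mathrm{dist}(x,C)^z-\mathrm{dist}(x^t,C)^z|&\le z(s_x+\delta)^{z-1}s_xb_{x,t}\\&\le z(1+\delta/\bar s)^{z-1}\mu_xb_{x,t},\end{aligned}$$
where the first step uses the mean value theorem and Lemma D.1, and the second uses $s_x+\delta\le(1+\delta/\bar s)\max\{s_x,\bar s\}$.

By Cauchy–Schwarz and Lemma D.1,
$$\frac1m\sum_{x,t}\mu_xb_{x,t}\le4\sqrt{k/m}\sum_x\mu_x=8\sqrt{k/m}\,|U|\bar s^z .$$
So the error on this cluster is at most $8z\sqrt{k/m}\,|U|(\bar s+\delta)^z$.

Every $x\in U$ satisfies $\delta\le s_x+\mathrm{dist}(x,C)$. By Minkowski's inequality,
$$|U|(\bar s+\delta)^z\le\big(2\,\mathrm{cost}_z(U,C^*)^{1/z}+\mathrm{cost}_z(U,C)^{1/z}\big)^z\le3^z\big(\mathrm{cost}_z(U,C^*)+\mathrm{cost}_z(U,C)\big).$$
Sum over the clusters and use $\mathrm{cost}_z(X,C^*)\le2\,\mathrm{cost}_z(X,C)$. The total error is at most
$$8z\,3^{z+1}\sqrt{k/m}\;\mathrm{cost}_z(X,C),$$
which is at most $(\epsilon/4)\,\mathrm{cost}_z(X,C)$ for large $K$.

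The total number of queries is $O(nm+k^2m^2)=O(nk/\epsilon^2+k^4/\epsilon^4)$. This completes the proof of Theorem 4.2. ∎
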